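# Payoff Manipulation with Indivisible Goods in Repeated Multi-Objective Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the repeated Stackelberg game of Srisawad, Branke and Tran-Thanh, a leader steers a follower with unknown linear preferences by paying in $D$ goods. We ask what learning costs when the goods come in whole units. Suppose that payoffs contain at most $N$ units of each good and that the game lasts $T$ rounds. For a fixed number of goods and actions, we prove that the normalised minimax regret has order
$$\log\log\min\{N,T\}+\log^{D-2}\bigl(2+\min\{N,T/N\}\bigr).$$
Indivisibility is therefore harmless with two goods. With three or more, it raises the worst-case regret from $\log\log T$ to $\log^{D-2}T$. The difficulty comes from followers whose exchange rates almost agree with the leader's, and we determine this dependence too. One deterministic policy attains all the bounds and has expected regret $O(\log\log T)$ against a uniformly random follower.

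## 1 Introduction

A Stackelberg leader can often improve on the follower's best response by paying for a different one. When payoffs have several objectives, the leader must also decide what to pay with. Srisawad, Branke and Tran-Thanh [16] introduced the problem of learning such payments when the follower's weights on the objectives are unknown. They show that some optimal uncapped payment uses a single objective, and they give policies that converge to it.

Their motivating objectives are apples and bananas, but their payments are real vectors. With whole fruit, the single-objective structure disappears. Suppose both players value an apple at 3 and a banana at 5, and the follower needs a compensation of 8. Paying in apples costs 9, paying in bananas costs 10, and one of each costs 8. The leader now faces a knapsack problem with a hidden constraint. Rounding wastes a little in every round, while each refused proposal can forfeit a whole round's gain.

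We determine the optimal balance between these losses. Let the follower's *margin* be the relative gap between the two best exchange ratios (Definition 1). Against followers with margin at least $\delta$, the minimax regret is
$$\Theta\Bigl(\log\log\min\{N,T\}+\log^{D-2}\bigl(2+\min\{N,\;T/N,\;1/\delta\}\bigr)\Bigr).\tag{1}$$
For $D\ge3$ and $\delta=0$, this is not monotone in $N$. Both very coarse and very fine goods are easy, and the order peaks at $\log^{D-2}T$, for example when $N\approx\sqrt T$.

The main step is an optimisation result. Given the cost of the cheapest acceptable bundle up to a constant, the leader can find a bundle within $1/M$ of that cost using $O(\log\log N+\log^{D-2}M)$ offers. The size of the grid enters only through a double logarithm. For moderate $M$, this is far fewer offers than are needed to learn which bundles the follower accepts.

## 2 Problem Formulation: Manipulation with Indivisible Goods

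We use the game of [16] with its nonnegativity constraint (C1), and require all quantities to be integers. There are $D\ge2$ goods and at most $K$ pairs $(l,f)$ of leader and follower actions, where $K\ge2$. The payoffs $X^L(l,f)$ and $X^F(l,f)$ lie in $\{0,\dots,N\}^D$.

Utilities are linear, with weights $v$ for the leader and $w$ for the follower, both in the probability simplex. We assume $v_d\ge\nu$ for all $d$, where $0<\nu\le1/(2D)$. The leader knows both matrices, $v$ and $T$, but not $w$.

A *bundle* is a vector $c\in\mathbb Z_{\ge0}^D$, and its *cost* is $v\cdot c$. In each round the leader announces a manipulation $(l,f,c)$. Let $BR(l)$ be the follower's unpaid best response, with a fixed tie-breaking rule. The follower *accepts* if
$$w\cdot c\ge w\cdot g,\qquad g=X^F(l,BR(l))-X^F(l,f).\tag{IC}$$
The follower then plays $f$, and the leader's utility is $a(l,f)-v\cdot c$, where $a(l,f)=v\cdot X^L(l,f)$. Otherwise the follower plays $BR(l)$ and nothing is paid. The leader observes the action played. The leader may randomise, but the follower responds to the realised offer.

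Throughout, implied constants depend only on $D$, $K$ and $\nu$. Logarithms have base two, $e_d$ is the $d$th unit vector, and $1/0=\infty$. Computation is unrestricted.

## 3 Solution Concept

Let $\mathrm{OPT}(l,f)$ be the least cost of a bundle accepted for $(l,f)$. The best utility available to the leader is $V^*=\max_{l,f}\,[a(l,f)-\mathrm{OPT}(l,f)]$. If $u^t$ is the leader's utility in round $t$, the cumulative regret is
$$\mathrm{CR}(T)=\frac1N\sum_{t=1}^T(V^*-u^t).$$
Every summand is nonnegative. The factor $1/N$ puts payoffs in $[0,1]^D$, so $N$ can also be read as the fineness of the goods.

Call $r_d=w_d/v_d$ the *exchange ratio* of good $d$.

**Lemma 1.** *Fix a pair of actions, let $i$ maximise $r_i$, and put $\theta=w\cdot g/r_i$. Every accepted bundle costs at least $\theta$. A multiple of $e_i$ is accepted whenever it costs at least $\theta$. Hence $\theta\le\mathrm{OPT}\le\theta+v_i$.*

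*Proof.* We have $w\cdot c\le r_i\,v\cdot c$, with equality for multiples of $e_i$. ∎

**Definition 1.** The follower's *margin* is $\Delta=1-r_{(2)}/r_{(1)}$, where $r_{(1)}\ge r_{(2)}$ are the two largest exchange ratios. For $\delta\in[0,1/2]$, the *minimax regret* is
$$\mathrm{MR}(N,T,\delta)=\sup_{X^L,X^F,v}\ \inf_{\text{policy}}\ \sup_{w:\,\Delta\ge\delta}\mathbb E[\mathrm{CR}(T)].$$

## 4 Related Work

Our problem connects the learning of incentives with the geometry of integer programs. We know of no earlier regret analysis of indivisible vector incentives.

**Learning incentives and prices.** The guarantees in [16] concern divisible goods and give convergence without a rate. Scheid et al. [13] bound the regret of learning scalar incentives, and Murthy et al. [12] study continuous multi-issue trades with accept/reject feedback. Kleinberg and Leighton [8] prove that posting prices to a buyer with a fixed value has regret $\Theta(\log\log T)$. This rate persists for linear contextual pricing in fixed dimension [10]. Our first stage is the search of [8]. With divisible goods and fixed $D$ and $K$, that stage alone would give regret $O(\log\log T)$.

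**Hidden knapsack constraints.** The closest work concerns exact learning of a halfspace on $\{0,\dots,N\}^D$ from membership queries [6]. Shevchenko and Zolotykh [15] show that $\Omega(\log^{D-2}N)$ labels can be needed to specify the halfspace. Chirkov and Zolotykh [2] show that this is the order of the teaching dimension. The exponent in (1) has the same arithmetic origin. Exact learning does not yield (1), since it needs $\Omega(\log^{D-2}N)$ queries even when $T/N$ is small. Messana et al. [11] optimise under an unknown knapsack constraint in a different regime, with many binary variables.

**Techniques we borrow.** Dividing a knapsack polytope into dyadic cells goes back to Shevchenko [14] and to Hayes and Larman [5]. Integer hulls with many vertices were obtained by Veselov [17], whose averaging approach we follow, and by Bárány, Howe and Lovász [1]. Branching on a few hyperplanes when a body is flat is Lenstra's method [9]. Lemma 7 adapts ideas from extremum finding with threshold tests [4] and from backtracking in noisy search [3].

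## 5 Manipulation Policy

The policy first approaches $V^*$ with single-good offers. It then fixes a part of the payment that any improvement must contain, and finally searches for the rest. Proofs not given here are in the Appendix.

### 5.1 Initialisation and Descent

The leader makes a zero offer once for each $l$, which reveals a best response, and sets $U=0$. For a triple $(l,f,d)$, the *offer with target* $U'$ is $\lfloor(a(l,f)-U')/v_d\rfloor e_d$. It is available if $U'\le a(l,f)$, and it yields utility at least $U'$ if accepted.

Phase $k=0,1,\dots$ has step $s_k=N2^{-2^k}$. For each triple in turn, the leader makes the offer with target $U+s_k$, raising $U$ by $s_k$ after every acceptance, until the offer is refused or unavailable. The last phase is the first with $s_k\le\max\{1,N/T\}$.

**Lemma 2.** *The descent has regret $O(\log\log(4+\min\{N,T\}))$. At its end, the leader knows an acceptable manipulation with utility at least $U$, and $U\ge V^*-1-\max\{1,N/T\}$.*

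This suffices if $T\le N$. If $T>N$, give each pair the *budget* $b=a(l,f)-U\le N$. Then
$$\mathrm{OPT}\ge b-2\ \text{ for every pair},\qquad \mathrm{OPT}\le b\ \text{ for an optimal pair}.\tag{2}$$

### 5.2 Trimming the Budget

When the margin is large, almost the whole payment must be made in one good. The leader can certify this without knowing the margin.

**Lemma 3.** *Let $T>N$ and fix a pair with $b\ge0$. Using $O(\log\log(4+N))$ offers of cost at most $b+1$, the leader can find a bundle $c^0$ such that:*

1. *$w\cdot c^0\le w\cdot g$, and every accepted bundle $c$ of cost at most $b$ satisfies $c\ge c^0$;*
2. *the remaining budget $b'=b-v\cdot c^0$ satisfies $0\le b'\le\min\{N,17/\Delta^2\}$.*

### 5.3 Searching for the Cheapest Bundle

In this subsection $D\ge3$, and we consider the following stand-alone *bundle problem*. The leader knows a budget $b\ge0$, a precision $M\ge2$, and a cost vector $v\in[\nu,2]^D$ whose entries are linearly independent over $\mathbb Q$. A bundle is accepted if $w\cdot c\ge\tau$, for an unknown nonzero $w\ge0$ and an unknown $\tau\ge0$. Lemma 1 applies with $\tau$ in place of $w\cdot g$.

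Guarantees on the outcome assume that $|\mathrm{OPT}-b|\le2$. Bounds on the number and cost of offers hold without this assumption. Call a bundle *good* if it is accepted and costs at most $\mathrm{OPT}+1/M$. In Lemmas 4 and 5, $b$ is at least a sufficiently large constant.

We first remove one dimension.

**Lemma 4.** *Using $O(\log\log b+\log M)$ offers of cost $b+O(1)$, the leader can construct $O(1)$ rational hyperplanes such that either one of the offers was good, or every good bundle lies on one of the hyperplanes.*

A coordinate of a bundle could have about $\log b$ orders of magnitude. Only a few of them matter, and these do not depend on the follower.

**Lemma 5.** *There is a family of $O(\log M)$ intervals of the form $[2^k,2^{k+1})$, determined by $v$, $b$ and $M$, with the following property. Some accepted bundle of cost at most $\mathrm{OPT}+1/(2M)$ has all its nonzero coordinates in these intervals.*

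Next, a constant number of offers can stand in for a whole set of bundles, provided there is room to move at equal cost. For a finite nonempty $S\subset\mathbb Z^D$, put
$$B(S)=\{z\in\operatorname{conv}S-\operatorname{conv}S:\ v\cdot z=0\}.$$

**Lemma 6.** *There is a positive integer $A$, depending only on $D$, such that every such $S$ lies in the convex hull of at most $A$ integer points of $\operatorname{conv}S+A\,B(S)$.*

These lemmas produce many tests of whether a given cost is attainable, at least one of which is reliable. A separate binary search for each test would lose a factor $\log M$. The next lemma avoids this loss.

**Lemma 7.** *Suppose each of $\sigma$ testers can be called at any level in $\{1,\dots,n\}$, where $n$ is a power of two, and each call succeeds or fails. Suppose some unknown tester succeeds at all levels from an unknown level $k^*$ onwards. Then $O(\sigma+\log n)$ calls suffice to obtain a success at a level at most $k^*$.*

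**Theorem 8.** *In the bundle problem, a deterministic procedure finds a good bundle using $O(\log\log(4+b)+\log^{D-2}M)$ offers, each of cost at most $b+O(1)$.*

### 5.4 Regret Analysis of the Policy

> **Algorithm 1: Manipulation with indivisible goods**
>
> 1. Run the initialisation and the descent.
> 2. If $T>N$, do the following for each pair with $b\ge0$.
>    - If $D=2$, scan the bundles with cost in $[b-2,b]$ as in Appendix A.8.
>    - If $D\ge3$, find $c^0$ by Lemma 3. Apply Theorem 8 to offers $c^0+c$, with budget $b'$ and with the perturbed costs and precision of Appendix A.8.
> 3. Repeat the best manipulation known to be acceptable until round $T$.

**Theorem 9.** *In every game, against a follower with margin $\Delta$, Algorithm 1 has regret*
$$O\Bigl(\log\log(4+\min\{N,T\})+\log^{D-2}\bigl(2+\min\{N,T/N,1/\Delta\}\bigr)\Bigr).$$

**Theorem 10.** *If $\min\{N,T\}$ exceeds a sufficiently large constant, then $\mathrm{MR}(N,T,\delta)$ has the order (1), uniformly over $\delta\in[0,1/2]$.*

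**Corollary 11.** *As $T\to\infty$, $\sup_N\mathrm{MR}(N,T,0)$ is $\Theta(\log\log T)$ for $D=2$ and $\Theta(\log^{D-2}T)$ for $D\ge3$. If $w$ is uniform on the simplex, Algorithm 1 has expected regret $O(\log\log T)$ in every game.*

*Proof.* For the first claim, note that $\min\{N,T/N\}\le\sqrt T$, and take $N=\lceil\sqrt T\rceil$ for the lower bound. For uniform $w$, each $w_i/w_j$ with $i\ne j$ is a ratio of independent exponential variables, so its logarithm has bounded density. Thus $\mathbb P[\Delta\le x]=O(x)$, which gives $\mathbb E\log^{D-2}(2+1/\Delta)=O(1)$. ∎

## 6 Hard Games

The lower bound uses two games, each with one leader action and two follower actions. In both, the optimal bundles also satisfy the cap $c\le X^L(l,f)$. The lower bound therefore holds under constraint (C2) of [16] as well.

### 6.1 First Game: Posting a Price

Let $n=\lfloor N/2\rfloor$ and $v=(1/D,\dots,1/D)$. For an unknown $\beta\in[0,1)$, set
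$$X^L=[\,0\quad ne_2\,],\qquad X^F=[\,2ne_1\quad 0\,],\qquad w\propto\bigl(\tfrac{1-\beta}2,1,0,\dots,0\bigr).$$
The margin is at least $1/2$. The leader is in effect selling to a buyer with value $\beta$, which accounts for the first term of (1).

### 6.2 Second Game: A Hidden Bargain

Let $D\ge3$, let $q\le N/2$ be prime, and set
$$X^L=[\,0\quad (N,\dots,N)\,],\qquad X^F=[\,g\quad 0\,],\qquad g=qe_1.$$
Every follower accepts $g$, which is the play-safe cost of [16]. The leader's difficulty is to decide whether anything cheaper would do.

**Lemma 12.** *For every sufficiently large prime $q$, there are an integer vector $\bar v\in[q,2q)^D$ and a set $\mathcal C$ of $\Omega(\log^{D-2}q)$ bundles in $[0,2q]^D$, each satisfying $\bar v\cdot c=\bar v\cdot g-1$, such that:*

1. *some follower accepts exactly the bundles with $\bar v\cdot c\ge\bar v\cdot g$;*
2. *for each $c'\in\mathcal C$, some follower accepts exactly those bundles and $c'$.*

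*These followers have positive weights, and their margins are at least $q^{-3}$ when $v\propto\bar v$.*

Against the first follower, playing safe is optimal. However, each possible bargain can be excluded only by offering it and being refused.

## 7 Conclusion and Future Directions

We determined the minimax regret of payoff manipulation with indivisible goods as a joint function of the horizon, the fineness of the goods and the follower's margin. With $D\ge3$ goods, the worst-case rate is $\log^{D-2}T$. The doubly logarithmic rate returns for very fine goods, for a constant margin, and on average over followers.

We have not optimised the dependence on $D$, $K$ and $\nu$, or the running time. Under the cap (C2) we prove only the lower bound. A matching policy would have to handle the case in which the cheapest means of payment runs out.

## References

[1] I. Bárány, R. Howe and L. Lovász. On integer points in polyhedra: a lower bound. *Combinatorica* 12, 1992.

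[2] A. Yu. Chirkov and N. Yu. Zolotykh. On the number of irreducible points in polyhedra. arXiv:1306.4289.

[3] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

[4] F. Gao, L. Guibas, D. Kirkpatrick, W. Laaser and J. Saxe. Finding extrema with unary predicates. *Algorithmica* 9, 1993.

[5] A. Hayes and D. Larman. The vertices of the knapsack polytope. *Discrete Appl. Math.* 6, 1983.

[6] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[7] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. of Math.* 128, 1988.

[8] R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*, 2003.

[9] H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.

[10] A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

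[11] R. Messana, R. Chen, A. Lodi and A. Ceselli. Solving 0-1 integer programs with unknown knapsack constraints using membership oracles. arXiv:2405.14090.

[12] S. Murthy, M. O. Karabag and U. Topcu. Sequential resource trading using comparison-based gradient estimation. arXiv:2408.11186.

[13] A. Scheid et al. Incentivized learning in principal-agent bandit games. arXiv:2403.03811.

[14] V. N. Shevchenko. On the number of extreme points in integer programming. *Kibernetika* 2, 1981.

[15] V. N. Shevchenko and N. Yu. Zolotykh. Lower bounds for the complexity of learning half-spaces with membership queries. *ALT*, 1998.

[16] P. Srisawad, J. Branke and L. Tran-Thanh. Learning in repeated multi-objective Stackelberg games with payoff manipulation. arXiv:2508.14705.

[17] S. I. Veselov. A lower bound for the mean number of irreducible and extreme points in two discrete programming problems. VINITI manuscript, 1984.

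## Appendix A: Mathematical Proofs

We use Khinchine's flatness theorem (see [7]). For each $m$ there is a constant $\omega_m$ such that, on any convex body in $\mathbb R^m$ without integer points, some nonzero integer linear form varies by at most $\omega_m$. This has the following consequence for any lattice of full rank in an $m$-dimensional space.

**(F)** If some translate of a convex body $\Pi$ contains no lattice point, then the lattice points in any translate of $C\Pi$ lie on at most $C\omega_m+1$ lattice hyperplanes.

### A.1 Proof of Lemma 2

Take an optimal pair and a good with the largest exchange ratio. Its offer with any target $U'\le V^*-1$ is available and costs at least $\mathrm{OPT}$, so it is accepted by Lemma 1. Hence $V^*-U<s_k+1$ after phase $k$. This proves the bound on the final $U$.

Phase $k\ge1$ is run only if $s_{k-1}>1$, so it begins with $V^*-U\le2s_{k-1}$. It has at most $2s_{k-1}/s_k$ acceptances, each with regret at most $2s_{k-1}/N$. Since $s_k=s_{k-1}^2/N$, their total regret is at most 4. Phase 0 has at most two acceptances. Every phase has at most $KD$ refusals, each with regret at most 1. Finally, the last phase is the first with $2^{2^k}\ge\min\{N,T\}$. ∎

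### A.2 Proof of Lemma 3

Try $G=2^{2^k}$ for $k=0,1,\dots$. If $G\ge b$, stop with $c^0=0$. Otherwise, for each good $i$, put
$$n_i=\lfloor(b-G)/v_i\rfloor,\qquad P_i=\{c\in\mathbb R^D_{\ge0}:v\cdot c\le b,\ c_i\le n_i\}.$$
Offer the $O(1)$ vertices of $P_i$, with coordinates rounded up. If all are refused, then no point of $P_i$ satisfies (IC), and we stop with $c^0=n_ie_i$. In both stopping cases, property 1 holds and $0\le b'\le\min\{b,G+1\}$.

Now let $i$ have the largest exchange ratio. For $c\in P_i$,
$$w\cdot c/r_i\le(1-\Delta)\,v\cdot c+\Delta v_ic_i\le b-\Delta G.$$
Rounding up adds at most 1 to the left side. By Lemma 1 and (2), $\theta\ge b-3$. The procedure therefore stops at the latest when $\Delta G>4$, so its final $G$ is at most $16/\Delta^2$. It tries $O(\log\log(4+N))$ values of $G$. ∎

### A.3 Proof of Lemma 4

We run the following procedure once for each guess of the good with the largest exchange ratio, and pool the hyperplanes. A run is abandoned if one of its steps is undefined.

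Consider the correct guess, say good 1. Rescale $(w,\tau)$ so that $w_1=v_1$, which makes $\tau=\theta$. For $j\ge2$ put $\lambda_j=v_j-w_j\in[0,2]$. Use the linear coordinates $y=(c_2,\dots,c_D)$ and $p=v\cdot c$. A bundle is accepted exactly when
$$p\ge\varphi(y):=\theta+\lambda\cdot y.$$
Let $\bar Y$ be the largest power of two not exceeding $b/(8D)$. An integer vector $c$ with $0\le y_j\le2\bar Y$ for all $j$ and $p\ge b/2$ has $c_1\ge0$, so it is a bundle.

We maintain numbers $\hat\theta$, $\gamma$ and $Y_j\in(0,\bar Y]$ such that
$$|\hat\theta-\theta|\le\gamma,\qquad \mathrm{OPT}\le\theta+\gamma,\qquad \lambda_jY_j\le\gamma,\qquad Y_j=\bar Y\ \text{ or }\ \lambda_jY_j\ge\gamma/8.\tag{3}$$

**Initialisation.** Set $\hat\theta=b$ and $\gamma=32$. Lemma 1 gives $|\theta-b|\le4$ and $\mathrm{OPT}\le\theta+2$. For $1\le 2^k\le\bar Y$, there is a bundle with $y=2^ke_j$ and $p\in[b+16,b+18]$. Its acceptance implies $\lambda_j2^k\le22$, and its refusal implies $\lambda_j2^k>12$. It is accepted for $k=0$.

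If it is accepted for $2^k=\bar Y$, put $Y_j=\bar Y$. Otherwise bisect on $k$ to find an acceptance at $k$ and a refusal at $k+1$, and put $Y_j=2^k$. This establishes (3) with $O(\log\log b)$ offers.

**Refinement.** Let $\Pi=\prod_{j\ge2}[0,Y_j]\times[0,\gamma]$ in the coordinates $(y,p)$. Repeat the following while $\gamma>1/M$ and every translate of $\Pi/(100D)$ contains an integer vector $c$.

For each $y\in\{0,Y_2e_2,\dots,Y_De_D\}$, let $p$ range over the grid of step $\gamma/100$ in $[\hat\theta-2\gamma,\hat\theta+3\gamma]$. For each such $p$, offer an integer vector from $(y,p)+\Pi/(100D)$. By (3), passing to this vector changes $p-\varphi(y)$ by at most $\gamma/100$, and $\varphi(y)\in[\hat\theta-\gamma,\hat\theta+2\gamma]$. The lowest grid value $\hat\varphi(y)$ whose offer is accepted therefore satisfies
$$|\hat\varphi(y)-\varphi(y)|\le\gamma/50.$$
For $y=0$, the corresponding accepted offer costs at most $\theta+\gamma/2$.

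If $\hat\varphi(Y_je_j)-\hat\varphi(0)\le3\gamma/8$, then $\lambda_jY_j\le\gamma/2$, and we keep $Y_j$. Otherwise $\lambda_jY_j\ge\gamma/4$, and we halve $Y_j$. Finally, set $\hat\theta=\hat\varphi(0)$ and halve $\gamma$. This preserves (3).

There are $O(\log M)$ iterations, each with $O(1)$ offers. In every run, including those with a wrong guess, $\hat\theta$ moves by at most $3\gamma$ per iteration. All offers thus have cost $b+O(1)$ and are bundles.

**Termination.** If $\gamma\le1/M$, the last iteration offered a good bundle. Otherwise some translate of $\Pi/(100D)$ contains no integer vector. In that case a good bundle satisfies
$$\theta+\lambda\cdot y\le p\le\theta+2\gamma.$$
By (3), either $y_j\le16Y_j$, or $Y_j=\bar Y$ and $y_j\le(b+3)/\nu=O(Y_j)$. Also $p\in[\hat\theta-\gamma,\hat\theta+3\gamma]$. All good bundles therefore lie in a known translate of $O(1)\cdot\Pi$, and (F) supplies the hyperplanes. ∎

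### A.4 Proof of Lemma 5

Put $m=\lceil8DM\rceil$ and $\zeta=\nu b/(100D^2)$. For distinct goods $i,j$, let $\alpha=v_j/v_i$. Dirichlet's approximation theorem gives integers $1\le q\le m$ and $q'$ with $\eta=|q\alpha-q'|\le1/m$. Since $\alpha$ is irrational, $\eta>0$. Define $P_{ij}=q/(m\eta)$ and
$$\Sigma=[0,m]\ \cup\ [\zeta,(b+3)/\nu]\ \cup\ \bigcup_{i\ne j}[P_{ij},4mP_{ij}].$$
The positive integers in $\Sigma$ are covered by $O(\log M)$ dyadic intervals.

Start with an optimal bundle $c$, and let $c_i$ be a largest coordinate, so that $c_i\ge b/(4D)$. We move each other coordinate $c_j$ into $\Sigma$ by at most two exchanges with good $i$. Write $P=P_{ij}$ and $W=4mP=4q/\eta$.

**First exchange, made if $W<c_j<\zeta$.** Call an integer $n$ *fair* if $n\alpha-\lfloor n\alpha\rfloor\le1/m$. Along consecutive multiples of $q$, the value $n\alpha\bmod1$ moves around the circle in steps of length $\eta\le1/m$. Every interval of length $W$ therefore contains a fair integer. For fair $n$, the vector $z_n=ne_j-\lfloor n\alpha\rfloor e_i$ satisfies
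$$v\cdot z_n\le2/m,\qquad w\cdot z_n\ge n(w_j-\alpha w_i).$$
Choose one fair integer in $[-c_j,W-c_j]$ and one in $[\zeta-c_j,\zeta+W-c_j]$. They have opposite signs, so one of them has $w\cdot z_n\ge0$. Add that $z_n$ to $c$. Now $c_j\in[0,W]\cup[\zeta,2\zeta]$.

**Second exchange, made if now $m<c_j<P':=\min\{P,\zeta\}$.** Let $z=qe_j-q'e_i$. Choose integers $k^-<0<k^+$ with
$$c_j+k^-q\in[0,q),\qquad c_j+k^+q\in[P',P'+q).$$
Since $q<c_j<P'$, both satisfy $|k^\pm|q\le P$. Hence $|v\cdot k^\pm z|\le2\eta P/q=2/m$. One of them has $w\cdot k^\pm z\ge0$, and we add that multiple of $z$ to $c$. Now $c_j\in[0,m]\cup[P',2P']$.

Whichever exchanges were made, $c_j$ ends in $[0,m]$, in $[P,W]$, or at or above $\zeta$. There are at most $2D$ exchanges in total, and each changes $c_i$ by at most $4\zeta/\nu+1$. Thus, for large $b$,
$$c_i\ge \frac b{4D}-\frac{8b}{100D}-2D\ge\zeta.$$
The final vector is a bundle, and it is accepted because $w\cdot c$ never decreased. Its cost has risen by at most $4D/m\le1/(2M)$. In particular its coordinates are at most $(b+3)/\nu$, so all of them lie in $\Sigma$. ∎

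### A.5 Proof of Lemma 6

We use induction on the dimension $m$ of the affine hull $E$ of $S$. For $m\le1$, take the extreme points.

For $m\ge2$, translate $S$ so that its cheapest point is $0$, and let $u$ be its most expensive point. The set $B=B(S)$ is a symmetric convex body in $E\cap v^\perp$. Since $[0,1]u\subseteq\operatorname{conv}S$, every point of $S$ has the form $su+z$ with $s\in[0,1]$ and $z\in B$.

Put $\Pi_\rho=mB+[-\rho,\rho]u$. Call $\rho>0$ *large* if every translate of $\Pi_\rho$ within $E$ contains an integer point. The value $\rho=m$ is large, because $S$ contains a basis of $E$ and we can round coordinates in that basis. Sufficiently small values are not large, because the volume of $\Pi_\rho$ tends to zero. Fix a large $\rho$ such that $\rho/2$ is not large.

**The two ends.** Points of $S$ with $s\le2\rho$ or $s\ge1-2\rho$ lie in two translates of $\Pi_\rho\subseteq2\Pi_{\rho/2}$. By (F), applied to the lattice $E\cap\mathbb Z^D$, they split into $O(1)$ subsets of smaller dimension. Apply the induction hypothesis to each subset $S'$, noting that $\operatorname{conv}S'\subseteq\operatorname{conv}S$ and $B(S')\subseteq B$.

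**The middle.** If any points remain, then $4\rho<1$. By John's theorem, $B$ lies between an ellipsoid centred at 0 and its dilate by $\sqrt m$. Taking the vertices of an enclosing parallelepiped gives $2^{m-1}$ points $z_k\in O(1)\cdot B$ whose convex hull contains $(m+1)B$. Choose integer points
$$x_k^-\in z_k+\rho u+\Pi_\rho,\qquad x_k^+\in z_k+(1-\rho)u+\Pi_\rho.$$
They lie in $[0,1]u+O(1)\cdot B$, as required.

Let $\phi$ be a linear form on $E$, put $\beta=\max_B\phi$, and choose $k$ with $\phi(z_k)\ge(m+1)\beta$. If $\phi(u)\ge0$, then $\phi(x_k^+)\ge\beta+(1-2\rho)\phi(u)$. If $\phi(u)<0$, then $\phi(x_k^-)\ge\beta+2\rho\,\phi(u)$. In either case the right side is at least the value of $\phi$ at every remaining point. These points therefore lie in the convex hull of the $x_k^\pm$. All constants depend only on $m$. ∎

### A.6 Proof of Lemma 7

Keep a stack of nested intervals, starting with $(0,n]$. All testers are initially active. The active testers take turns in cyclic order, for $2\sigma+\log n$ turns or until none is active. A turn has two steps, in which $(x,y]$ denotes the current top interval.

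1. While $x>0$ and a call at $x$ succeeds, pop the top interval and deactivate its owner.
2. If $y-x>1$, call at the midpoint $z$, and push $(x,z]$ on success or $(z,y]$ on failure. If $y-x=1$, call at $y$ and push a copy of $(x,y]$. The current tester owns the pushed interval.

There are no more pops than turns, so there are $O(\sigma+\log n)$ calls. The owner of an interval has failed at its left endpoint, unless that endpoint is 0.

Suppose no call at a level at most $k^*$ succeeds. Then every right endpoint is at least $k^*$. Call an interval *wrong* if its left endpoint is at least $k^*$. All other intervals contain $k^*$ and are never popped.

The reliable tester never owns a wrong interval, so it stays active. On each of its turns it pops all wrong intervals, since these lie at the top of the stack. Hence a tester that pushes a wrong interval is deactivated before its own next turn, and at most $\sigma$ wrong intervals are ever pushed.

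After $\sigma+\log n$ turns, at least $\log n$ intervals containing $k^*$ have been pushed. So $(k^*-1,k^*]$ is on the stack. Within $\sigma$ further turns, the reliable tester calls at $k^*$ and succeeds, a contradiction. ∎

### A.7 Proof of Theorem 8

If $b$ is below the constant required by Lemmas 4 and 5, offer every bundle of cost at most $b+2$. Otherwise apply Lemma 4. Divide each interval of Lemma 5 into $AD$ equal pieces, and add the piece $\{0\}$. There are $O(\log M)$ pieces, and a piece $I$ containing $x$ has length $|I|\le x/(AD)$.

**The testers.** A tester consists of a hyperplane $H$ from Lemma 4, a set $J$ of $D-2$ goods, and a piece $I_j$ for each $j\in J$. There are $O(\log^{D-2}M)$ testers. Let $h$ be an integer normal of $H$, and define
$$Z=\{z\in\mathbb R^D:\ h\cdot z=v\cdot z=0,\ \ |z_j|\le|I_j|\text{ for }j\in J\}.$$
Let $n$ be the least power of two that is at least $10M$, and put $p_k=b-2+k/(2M)$. At level $k$, the tester forms the finite set
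$$S=\{c\in H\cap\mathbb Z^D:\ v\cdot c\le p_k,\ \ c_j\in I_j\text{ for }j\in J,\ \ c+AZ\subseteq(-1,\infty)^D\}.$$
It offers the points given by Lemma 6, and succeeds if one of them is accepted. It fails if $S$ is empty.

Since $B(S)\subseteq Z$, the offered points lie in $\operatorname{conv}S+AZ$. Their coordinates are integers greater than $-1$, so they are bundles, and they cost at most $p_k$. If $S$ contains an accepted bundle, the tester succeeds, because the acceptance condition is linear.

**A reliable tester.** Suppose Lemma 4 did not already offer a good bundle. Then the bundle $c^\circ$ of Lemma 5 lies on some listed hyperplane $H$. By rational independence, $v$ is not parallel to $h$, so $\{h,v\}^\perp$ has dimension $D-2$.

On this space consider the forms $\phi_i(z)=z_i/(c_i^\circ+1)$, which span its dual. Choose $J$ to maximise $|\det(\phi_j)_{j\in J}|$. By Cramer's rule, every $\phi_i$ is a combination of the $\phi_j$, $j\in J$, with coefficients in $[-1,1]$. Let $I_j$ be the piece containing $c_j^\circ$. For $z\in Z$ and every $i$,
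$$|\phi_i(z)|\le\sum_{j\in J}\frac{|I_j|}{c_j^\circ+1}<\frac1A,$$
and so $c_i^\circ+Az_i>-1$. This tester therefore has $c^\circ\in S$, and succeeds, whenever $p_k\ge v\cdot c^\circ$.

Since $b-2\le v\cdot c^\circ\le p_n$, there is a least such level $k^*$, and
$$p_{k^*}\le v\cdot c^\circ+1/(2M)\le\mathrm{OPT}+1/M.$$
Lemma 7 now finds a good bundle with $O(\log^{D-2}M+\log M)$ calls, each using at most $A$ offers. As $D\ge3$, the stated bound follows. ∎

### A.8 Proof of Theorem 9

Stopping at round $T$ can only reduce the regret of a stage, so we bound each stage in full. If $T\le N$, Lemma 2 shows that step 3 has regret at most $(T/N)(1+N/T)\le2$. Assume from now on that $T>N$.

**Case $D=2$.** For each pair, there are $O(N)$ bundles with cost in $[b-2,b]$. Write $w=(\omega,1-\omega)$. The values of $\omega$ for which a given bundle satisfies (IC) form a known subinterval of $[0,1]$, which is empty or contains an endpoint. The bundles thus split into two chains, ordered by inclusion of these intervals.

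Offer each chain from the largest interval downwards, stopping at the first refusal. This finds every accepted bundle in the cost range, and hence an optimal manipulation by (2). There are at most $2K$ refusals, and each acceptance has regret at most $2/N$. The additional regret is $O(1)$.

**Case $D\ge3$.** Fix a pair and apply Lemma 3. The offer $c^0+c$ is accepted exactly when $w\cdot c\ge\tau$, where $\tau=w\cdot(g-c^0)\ge0$. Put $R=\lceil(b'+2)/\nu\rceil$, so that bundles of cost at most $b'+2$ lie in $[0,R]^D$. We choose $M$ and a rationally independent $\tilde v\ge v$ with $\|\tilde v-v\|_1\le1/R$, as follows.

- **(a)** If $T/N\le R$, take $M=2T/N$ and require $\|\tilde v-v\|_1\le1/(RM)$.
- **(b)** If $T/N>R$, let $\mathcal Z=\{z\in\mathbb Z^D\cap[-R,R]^D:v\cdot z>0\}$. The polyhedron $\{x:x\cdot z\ge1\text{ for all }z\in\mathcal Z\}$ contains a multiple of $v$ and lies in $[1,\infty)^D$. It therefore has a vertex $x$, whose entries are at most $D!\,R^{D-1}$ by Cramer's rule. Take $M=2R\|x\|_1$, and let $\tilde v$ be a small perturbation of $v+x/M$. Then $\tilde v\cdot z>1/M$ for all $z\in\mathcal Z$.

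In both cases $\log M=O(\log(2+\min\{T/N,b'\}))$. Apply Theorem 8 with $\tilde v$, $b'$ and $M$. Every offer in step 2 costs $O(N)$ and so has regret $O(1)$. Since $b'\le\min\{N,17/\Delta^2\}$, step 2 obeys the claimed bound.

For an optimal pair, let $c^0+c^*$ be an optimal bundle. By (2), $v\cdot c^*\in[b'-2,b']$. The optimum under $\tilde v$ then lies in $[b'-2,b'+1]$, so Theorem 8 finds an accepted $c^0+c$ with
$$v\cdot c\le\tilde v\cdot c\le\tilde v\cdot c^*+1/M\le b'+2.$$
In case (a), $v\cdot c\le v\cdot c^*+2/M=v\cdot c^*+N/T$, so step 3 has regret at most 1. In case (b), $c-c^*$ lies in $[-R,R]^D$ but not in $\mathcal Z$. Hence $v\cdot c\le v\cdot c^*$, and step 3 has no regret. ∎

### A.9 Proof of Lemma 12

Put $n=D-1$ and $\kappa=1/(2D^n)$. Draw $\alpha$ uniformly from $\{q,\dots,2q-1\}^n$. Call $x\in\mathbb Z^n_{\ge0}$ a *solution* if $\alpha\cdot x\equiv-1\pmod q$. Call a solution *isolated* if its entries are positive, $\prod_jx_j\le\kappa q$, and no other solution $x'$ has $\sum_jx_j'/x_j\le n$.

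**Counting isolated solutions.** Fix a positive integer vector $x$ with $\prod_jx_j\le\kappa q$. It is a solution with probability $1/q$. There are at most $\prod_j(nx_j+1)\le q/2$ competitors $x'$, and all their entries are below $q$. If $x'\ne x$ is a multiple of $x$ modulo $q$, the two cannot both be solutions. Otherwise both are solutions with probability $q^{-2}$. Hence $x$ is isolated with probability at least $1/(2q)$.

The number of positive integer vectors with product at most $Y$ is $\Omega(Y\log^{n-1}Y)$. To see this, sum $\lfloor Y/(x_1\cdots x_{n-1})\rfloor$ over $x_1,\dots,x_{n-1}\le Y^{1/n}$. Some $\alpha$ therefore has $\Omega(\log^{D-2}q)$ isolated solutions. After relabelling the first $n$ goods, at least a $1/n$ fraction of them satisfy $\alpha_1x_1=\min_j\alpha_jx_j$. Keep only these.

Set $\bar v=(\alpha,q)$ and $k(c)=\bar v\cdot(c-g)\in\mathbb Z$. For each retained $x$, let
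$$c^x=\bigl(x,\ (\alpha_1q-1-\alpha\cdot x)/q\bigr).$$
The last entry is an integer in $[0,2q]$, since $\alpha\cdot x<2n\kappa q^2\le q^2$. Also $k(c^x)=-1$. These bundles form $\mathcal C$.

**The followers.** Fix a retained $x$ and put $\psi(c)=\sum_{j\le n}c_j/x_j$. Then $\psi(g)=q/x_1\ge1/\kappa>2n$. The number $\varepsilon=1/(\psi(g)-n)$ satisfies $1/q\le\varepsilon\le1$ and $\varepsilon\psi(g)<2$.

For $s\in\{1/2,1\}$, consider the follower whose utility is proportional to $\bar v\cdot c-s\varepsilon\psi(c)$. Its weights are positive, and its margin is
$$\min_{j\le n}\frac{s\varepsilon}{\alpha_jx_j}\ge\frac1{4\kappa q^3}\ge q^{-3}.$$
It accepts $c$ exactly when $k(c)+s\varepsilon(\psi(g)-\psi(c))\ge0$. There are three cases.

- If $k(c)\ge0$, then $\psi(c)\le\bar v\cdot c/(\alpha_1x_1)\le\psi(g)+k(c)$, so $c$ is accepted.
- If $k(c)\le-2$, or if $k(c)=-1$ and $s=1/2$, then $c$ is refused because $s\varepsilon\psi(g)<2s$.
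- If $k(c)=-1$ and $s=1$, then $c$ is accepted exactly when $\psi(c)\le n$. The first $n$ entries of $c$ form a solution, so this happens exactly when $c=c^x$.

Taking $s=1/2$ gives statement 1, and taking $s=1$ gives statement 2. ∎

### A.10 Proof of Theorem 10

The upper bound is Theorem 9. It suffices to prove the two terms of the lower bound separately.

**First term.** We use the following theorem of Kleinberg and Leighton [8]. Suppose a buyer's value $\beta$ is drawn once, uniformly from $[0,1]$. Then every randomised posted-price policy has expected regret $\Omega(\log\log T')$ over $T'$ rounds, relative to the revenue $\beta T'$.

In the game of Section 6.1, an offer for the second action is accepted exactly when $c_2\ge(1-\beta)(n-c_1/2)$. If $c_1/2+c_2<n$, assign it the price $\pi=1-c_2/(n-c_1/2)$. Assign price 0 to every other manipulation. Each manipulation is then accepted exactly when $\pi\le\beta$, and in that case it yields utility at most $\pi n/D$. A refusal yields 0.

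The bundle $\lceil(1-\beta)n\rceil e_2$ shows that $V^*\ge(\beta n-1)/D$. Since $N\le3n$, the first $T'=\min\{N,T\}$ rounds of any manipulation policy define a pricing policy with regret at most $3D\cdot\mathrm{CR}(T)+3$. This proves the first term.

**Second term.** Put $\mu=\min\{N,T/N,1/\delta\}$. We may assume that $D\ge3$ and that $\mu$ is large, since otherwise the second term is bounded. Choose a prime $q\in[\mu^{1/3}/2,\mu^{1/3}]$, and use the game of Section 6.2 with $v=\bar v/\|\bar v\|_1$. Then $v_d\ge1/(2D)\ge\nu$, and all followers in Lemma 12 have margin at least $\delta$.

Run any policy against the first follower of that lemma. Here $V^*\ge N-q\ge N/2$, so each refusal has regret at least $1/2$. If every bundle in $\mathcal C$ is offered for the second action with probability at least $1/2$, the expected regret is at least $|\mathcal C|/4$.

Otherwise some $c'\in\mathcal C$ is never offered for that action with probability more than $1/2$. The same holds against the follower who also accepts $c'$, because the two followers respond identically until that offer is made. Against this follower, every round without that offer loses at least $1/\|\bar v\|_1\ge1/(2Dq)$ in utility. The expected regret is then at least
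$$\frac{T}{4DqN}\ge\frac{q^2}{4D}.$$
In both cases the regret is $\Omega(\log^{D-2}\mu)$. ∎
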